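# Quadratic Communication for Two-Party Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data is often split between parties who must communicate to learn a joint model. Tsitsiklis and Luo showed in 1987 that two parties can minimize a sum of convex losses in $d$ dimensions to inverse-polynomial accuracy with about $d^2$ bits, and that they need about $d$ bits. We close this gap up to logarithmic factors. Every randomized protocol needs $\Omega(d^2/\log^5 d)$ bits, regardless of its number of rounds and its local computation. The same bound holds for linear regression with polynomial condition number and for hard-margin SVM with inverse-polynomial margin. The proof embeds the Gap-Hamming problem in an eigenvalue of a random matrix, and then tests that eigenvalue with a linear system that is only slightly larger than the matrix.

## 1 Introduction

Suppose that Alice and Bob each hold part of a training set and want the model that minimizes the total loss. They have two standard options. They can exchange gradients, which costs about $d$ bits per step but may take many steps. They can also exchange second-order information or run a cutting-plane method, which costs about $d^2$ bits in total.

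Tsitsiklis and Luo [21] asked how many bits are needed. For convex Lipschitz losses and accuracy $\varepsilon$, they proved a lower bound of order $d\log(1/\varepsilon)$ and an upper bound of $O(d^2\log^2(d/\varepsilon))$. They left the correct dependence on $d$ open.

Quadratic lower bounds are known for exact linear algebra [8, 20, 22] and for one-pass algorithms [9]. However, neither kind answers this question. The first allows matrices that are exponentially close to singular, or works over a finite field. The second excludes the interaction on which iterative methods rely. To our knowledge, no lower bound beyond $d\cdot\mathrm{polylog}(d)$ was known for unrestricted protocols at accuracy $1/\mathrm{poly}(d)$.

We prove that the dependence on $d$ is quadratic. Our contributions are as follows.

- We define the problem of checking whether two data matrices share an approximate null direction (Section 3). We prove that it needs $\Omega(d^2/\log^5 d)$ bits even with an inverse-polynomial gap (Section 4).
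- We prove the same bound for *linear regression* with condition number $O(d^{5/2})$. For a smaller condition number $\kappa$, we prove a bound of $\Omega(d\kappa^{2/5}/\log^5\kappa)$ (Section 5).
- We prove the $\Omega(d^2/\log^5 d)$ bound for checking and learning *linear separators* with margin $\Omega(d^{-3})$ (Section 6).
- We prove it for *convex losses* at accuracy $\Theta(d^{-5/2})$, which settles the dependence on dimension in the problem of Tsitsiklis and Luo. We also derive bounds for multi-pass streaming and for binary oracle queries (Section 7).

## 2 Background

### 2.1 Two-Party Protocols

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The condition number of a matrix is the ratio of its largest to its smallest singular value. All dimensions are assumed to exceed a sufficiently large absolute constant.

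**Protocol.** The players share random coins, have unlimited computation, and may use any number of rounds. The *cost* of a protocol is the largest number of bits it exchanges. Unless stated otherwise, it must succeed with probability at least $2/3$ on every valid input. Only Alice needs to know the output. On an invalid input, we stop the protocol at its cost bound and allow any output.

**Random matrices.** A $k\times k$ *GOE matrix* is symmetric, with independent centered Gaussian entries on and above the diagonal. The variance is $2/k$ on the diagonal and $1/k$ elsewhere. If $W_1,\dots,W_N$ are independent GOE matrices and $c$ is a unit vector, then $\sum_i c_iW_i$ is a GOE matrix.

### 2.2 Known Results

In the *Gap-Hamming problem*, Alice has $x\in\{\pm1\}^N$ and Bob has $y\in\{\pm1\}^N$. They are promised that $r=\langle x,y\rangle/N$ satisfies $|r|\ge 2/\sqrt N$, and they must find the sign of $r$.

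**Fact 1** ([7]; [6, 13]). *Fix an error probability below $1/2$. Gap-Hamming needs $\Omega(N)$ bits. Moreover, a protocol that receives $m$ pairs, and answers each pair that satisfies the promise with at most this error probability, needs $\Omega(mN)$ bits.*

The second statement holds because the information complexity of Gap-Hamming is $\Omega(N)$ [13] and information complexity is additive [6]. We use $m>1$ only for small condition numbers in Section 5.

**Fact 2** ([17], extending [12]). *Let $W$ be a $k\times k$ GOE matrix and $p=\lfloor k/4\rfloor$. Let $\xi_k$ be the $(1-p/k)$-quantile of the semicircle law on $[-2,2]$. Then $k(\lambda_{p+1}(W)-\xi_k)/\sqrt{\log k}$ converges in distribution to a centered Gaussian.*

The numbers $\xi_k$ converge to a positive constant. Hence there is an absolute constant $K$ such that, for large $k$,

$$
\Pr\left[\left|\frac{\lambda_{p+1}(W)}{\xi_k}-1\right|\le\theta\right]\ge0.99,\qquad \theta:=\frac{K\sqrt{\log k}}{k}. \tag{1}
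$$

**Fact 3** ([10, 18]). *With probability $1-o(1)$, a $k\times k$ GOE matrix has norm at most $3$, and a $p\times k$ standard Gaussian matrix with $p\le k$ has norm at most $3\sqrt k$. The smallest singular value of a $p\times p$ standard Gaussian matrix is at most $t/\sqrt p$ with probability at most $2.35t$.*

Finally, let $g$ be uniform on the unit sphere of $\mathbb R^d$ and let $v$ be a fixed unit vector. The density of $\langle g,v\rangle$ is at most $\sqrt{d/(2\pi)}$, so

$$
\Pr\left[|\langle g,v\rangle|\ge\frac1{10\sqrt d}\right]\ge\frac9{10}. \tag{2}
$$

## 3 Shared Null Directions

In this section, we define the problem from which all our lower bounds follow. Set

$$
\sigma=\sigma_d=10^{-5}d^{-2},\qquad \tau=\tau_d=d^{-4}.
$$

**Definition 1 (Shared Null Direction).** Let $C_A$ and $C_B$ be $d\times d$ matrices of norm at most $1$. A unit vector $v$ is a *shared null direction* if

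$$
\|C_Av\|^2+\|C_Bv\|^2\le\tau^2 .
$$

The pair $(C_A,C_B)$ is *regular* if $\|C_Aw\|^2+\|C_Bw\|^2\ge\sigma^2\|w\|^2$ for every $w$.

**Intuition.** Think of the rows of $C_A$ and $C_B$ as the two players' examples. Moving a linear model along a shared null direction barely changes any prediction. For a regular pair, at least one player notices every change of the model.

**Example 3.1.** Let $C_A$ and $C_B$ be the orthogonal projections onto $U^\perp$ and $V^\perp$. Every unit vector in $U\cap V$ is a shared null direction. The pair is regular if the smallest angle between $U$ and $V$ is at least $2\sigma$.

**Problem.** In *null direction checking*, Alice has $C_A$ and Bob has $C_B$. They are promised that the pair either has a shared null direction or is regular, and they must decide which.

**Baseline Protocol.** Bob sends $C_B$ with $O(\log d)$ bits per entry, and Alice decides alone. This costs $O(d^2\log d)$ bits. We show next that interaction saves at most logarithmic factors.

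## 4 Lower Bound for Shared Null Directions

We first build a pair $(C_A,C_B)$ that tests the sign of one prescribed eigenvalue of a sum $H_A+H_B$. We then make this sign encode Gap-Hamming.

### 4.1 Conditions for a Shared Null Direction

Let $a_1,\dots,a_J$ be a list that contains each of the numbers $2^{-i}$, for $0\le i\le\lfloor\log_2d\rfloor$, exactly $\lceil3\log_2d\rceil$ times. Then $J=\Theta(\log^2d)$ and $1/d\le a_j\le1$. The following estimate is a form of Newman's rational approximation [16].

**Lemma 4.1.** *For every $\lambda\in[1/d,1]$,*
$$
\prod_{j=1}^J\left|\frac{\lambda-a_j}{\lambda+a_j}\right|\le d^{-4}.
$$

*Proof.* Every factor is at most $1$. Some listed value $a$ satisfies $a/2\le\lambda\le a$, and each copy of it contributes a factor of at most $1/3$. The product is therefore at most $3^{-3\log_2d}\le d^{-4}$. ∎

Set
$$
k=\left\lfloor \frac d{2J+1}\right\rfloor=\Theta\!\left(\frac d{\log^2d}\right),\qquad p=\lfloor k/4\rfloor .
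$$
Suppose that Alice has a symmetric $k\times k$ matrix $H_A$ and a $p\times k$ matrix $G$, and that Bob has a symmetric $k\times k$ matrix $H_B$, with

$$
\|H_A\|\le\tfrac12,\qquad\|G\|\le1,\qquad\|H_B\|\le\tfrac12. \tag{3}
$$

Write $H=H_A+H_B$. Split a vector $w\in\mathbb R^d$ into blocks
$$
w=(z_0,\dots,z_J,\;u_1,\dots,u_J,\;q),
$$
where $z_j,u_j\in\mathbb R^k$ and $q$ holds the remaining coordinates. For $1\le j\le J$, define

$$
\alpha_j=H_A(z_j-z_{j-1})+a_j(z_j+z_{j-1})-u_j,\qquad
\beta_j=H_B(z_j-z_{j-1})+u_j .
$$

The players' matrices are given by

$$
C_Aw=\tfrac15(\alpha_1,\dots,\alpha_J,\;Gz_0,\;z_J,\;q),\qquad
C_Bw=\tfrac15(\beta_1,\dots,\beta_J). \tag{4}
$$

Each player can build their matrix alone. Both matrices have at most $d$ rows, and we pad them with zero rows. By (3), we have $\|(\alpha_j)_j\|\le4\|w\|$, $\|(Gz_0,z_J,q)\|\le\|w\|$ and $\|(\beta_j)_j\|\le2\|w\|$. Hence both matrices have norm at most $1$.

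The block $u_j$ cancels when we add the two residuals:

$$
e_j:=\alpha_j+\beta_j=(H+a_jI)z_j-(H-a_jI)z_{j-1}. \tag{5}
$$

The recurrence $e_j=0$ is stable forward on the positive eigenspaces of $H$ and stable backward on the others. The next two lemmas show that it can start with $Gz_0=0$ and decay to almost zero essentially when $H$ has more than $p$ positive eigenvalues.

**Lemma 4.2.** *If $\lambda_{p+1}(H)\ge1/d$, then $(C_A,C_B)$ has a shared null direction.*

*Proof.* Let $E$ be the span of the top $p+1$ eigenvectors of $H$. Their eigenvalues lie in $[1/d,1]$. Since $G$ has only $p$ rows, there is a unit vector $z_0\in E$ with $Gz_0=0$. Working inside $E$, define
$$
z_j=(H+a_jI)^{-1}(H-a_jI)z_{j-1}.
$$
Then $e_j=0$ for every $j$, and $\|z_J\|\le d^{-4}$ by Lemma 4.1.

Set $u_j=-H_B(z_j-z_{j-1})$ and $q=0$. Then $\beta_j=0$, and so $\alpha_j=0$ by (5). The only possibly nonzero block in (4) is $z_J/5$. Since $\|w\|\ge\|z_0\|=1$, the vector $w/\|w\|$ is a shared null direction. ∎

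**Lemma 4.3.** *Let $E_+$ be the span of the eigenvectors of $H$ with positive eigenvalues, and let $s=1/(400k)$. If $\|Gz\|\ge s\|z\|$ for all $z\in E_+$, then $(C_A,C_B)$ is regular.*

*Proof.* Fix $w$ and set
$$
\eta=5\left(\|C_Aw\|^2+\|C_Bw\|^2\right)^{1/2},\qquad \Delta=3d\sqrt J\,\eta .
$$
By (4), each of $\|Gz_0\|$, $\|z_J\|$, $\|q\|$ and $\|\beta_j\|$ is at most $\eta$. By Cauchy–Schwarz, $\sum_j\|e_j\|\le\sqrt{2J}\,\eta$. Write $z=z^++z^-$ with $z^+\in E_+$ and $z^-\in E_+^\perp$. Both subspaces are invariant under $H$, so (5) holds in each of them.

*The nonpositive part.* For $\lambda\le0$, we have $|\lambda+a_j|\le|\lambda-a_j|$ and $|\lambda-a_j|\ge1/d$. Solving (5) for $z^-_{j-1}$ gives
$$
\|z^-_{j-1}\|\le\|z^-_j\|+d\|e_j\|.
$$
Starting from $j=J$, we obtain $\|z_j^-\|\le\eta+d\sqrt{2J}\,\eta\le\Delta$ for every $j$.

*The initial condition.* The assumption on $G$ gives
$$
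s\|z_0^+\|\le\|Gz_0^+\|\le\|Gz_0\|+\|z_0^-\|\le2\Delta .
$$

*The positive part.* For $\lambda>0$, we have $|\lambda-a_j|\le\lambda+a_j$ and $\lambda+a_j\ge1/d$. Solving (5) for $z_j^+$ gives
$$
\|z_j^+\|\le\|z_{j-1}^+\|+d\|e_j\|.
$$
Hence $\|z_j^+\|\le2\Delta/s+\Delta$ for every $j$.

Since $s\le1$, it follows that $\|z_j\|\le4\Delta/s$. The definition of $\beta_j$ then gives $\|u_j\|\le\eta+4\Delta/s\le5\Delta/s$. Thus each of the $2J+2$ blocks of $w$ has norm at most $5\Delta/s$. Using $2J+2\le4J$ and $Jk\le d/2$,

$$
\|w\|\le\frac{10\sqrt J\,\Delta}{s}=12000\,dJk\,\eta\le6000\,d^2\eta .
$$

Therefore $(\|C_Aw\|^2+\|C_Bw\|^2)^{1/2}\ge\|w\|/(30000\,d^2)\ge\sigma\|w\|$. ∎

### 4.2 Checking for a Shared Null Direction

By (1), a single eigenvalue in the bulk of a scaled GOE matrix reveals the scale to relative accuracy $\theta\approx1/k$. This accuracy suffices to solve Gap-Hamming on about $k^2$ bits. Set
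$$
N=\left\lfloor\frac1{4\theta^2}\right\rfloor=\Theta\!\left(\frac{k^2}{\log k}\right)=\Theta\!\left(\frac{d^2}{\log^5d}\right).
$$
Algorithm 1 gives the reduction, which uses no communication.

> **Algorithm 1: From Gap-Hamming to null direction checking**
>
> Alice has $x\in\{\pm1\}^N$ and Bob has $y\in\{\pm1\}^N$.
>
> 1. With shared coins, draw independent $k\times k$ GOE matrices $W_1,\dots,W_N$ and an independent $p\times k$ standard Gaussian matrix $\Gamma$.
> 2. Alice sets $M_A=N^{-1/2}\sum_ix_iW_i$, $\;H_A=(M_A-\sqrt2\,\xi_kI)/12$ and $G=\Gamma/(3\sqrt k)$.
> 3. Bob sets $M_B=N^{-1/2}\sum_iy_iW_i$ and $H_B=M_B/12$.
> 4. They build $C_A$ and $C_B$ by (4). A player whose part of (3) fails uses the zero matrix instead.

**Lemma 4.4.** *Let $r=\langle x,y\rangle/N$. If $r\ge2/\sqrt N$, the resulting pair has a shared null direction with probability at least $0.97$. If $r\le-2/\sqrt N$, it is regular with probability at least $0.97$.*

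*Proof.* Each of $M_A$ and $M_B$ is a GOE matrix, and $(3+2\sqrt2)/12<1/2$. By Fact 3, condition (3) holds with probability at least $0.99$.

Since $\|x+y\|^2/N=2+2r$, we have $M_A+M_B=\sqrt{2+2r}\,W$ for a GOE matrix $W$. Consequently,

$$
\lambda_{p+1}(H)=\frac{\sqrt2\,\xi_k}{12}\left(\sqrt{1+r}\;\frac{\lambda_{p+1}(W)}{\xi_k}-1\right). \tag{6}
$$

The event in (1) holds for $W$ with probability at least $0.99$.

Let the columns of $V\in\mathbb R^{k\times p}$ be orthonormal eigenvectors for the top $p$ eigenvalues of $H$. Since $V$ is independent of $\Gamma$, the matrix $\Gamma V$ is a $p\times p$ standard Gaussian matrix. Apply Fact 3 with $t=1/250$. With probability at least $0.99$, the smallest singular value of $GV$ is at least $1/(750\sqrt{pk})\ge1/(400k)$.

Assume that all three events hold. By the choice of $N$, we have $|r|\ge4\theta$.

If $r\ge4\theta$, the parenthesis in (6) is at least $\sqrt{1+4\theta}\,(1-\theta)-1\ge\theta/2$. Hence $\lambda_{p+1}(H)=\Omega(\sqrt{\log k}/k)$, which exceeds $1/d$ for large $d$. Lemma 4.2 applies.

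If $r\le-4\theta$, the parenthesis is at most $(1-2\theta)(1+\theta)-1<0$. Hence $H$ has at most $p$ positive eigenvalues, and $E_+$ lies in the column span of $V$. Lemma 4.3 applies. ∎

**Theorem 4.5.** *Null direction checking with error probability at most $0.45$ needs $\Omega(d^2/\log^5d)$ bits. More generally, suppose that a protocol receives $m$ pairs of $d\times d$ matrices of norm at most $1$, and answers each pair that satisfies the promise with error probability at most $0.45$. Then it needs $\Omega(md^2/\log^5d)$ bits.*

*Proof.* Apply Algorithm 1 to each of $m$ Gap-Hamming pairs, run the protocol, and let Alice announce the $m$ answers. By Lemma 4.4, each pair that satisfies the Gap-Hamming promise is answered with error probability at most $0.48$. By Fact 1, the cost is $\Omega(mN)-m=\Omega(mN)$. ∎

In the following sections, the players draw a shared uniform unit vector $g$. When a shared null direction $v$ exists, we call $g$ *aligned* if $\langle g,v\rangle\ge1/(10\sqrt d)$ after possibly replacing $v$ by $-v$. By (2), alignment fails with probability at most $1/10$. Together with a protocol's own error of $1/3$, this stays below $0.45$.

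## 5 Lower Bound for Linear Regression

The rows of a design matrix $X$ with $d$ columns, and the corresponding entries of a label vector $Y$, are split between the players. The training loss is $L(w)=\|Xw-Y\|^2$. A model $\hat w$ has *accuracy* $\varepsilon$ if $L(\hat w)\le\min_wL(w)+\varepsilon\|Y\|^2$.

**Theorem 5.1.** *Let $D\le d$ be a sufficiently large integer. Learning a model of accuracy $D/(20d)$ needs $\Omega(dD/\log^5D)$ bits, even if $X$ has $O(d)$ rows and condition number at most $10^8D^{5/2}$. In particular, accuracy $1/20$ at condition number $10^8d^{5/2}$ needs $\Omega(d^2/\log^5d)$ bits.*

*Proof.* Let $\sigma=\sigma_D$, $\tau=\tau_D$, $b=\sigma/10$ and $\mu=b/(40\sqrt D)$. For large $D$, we have $\tau\le\mu$. Given a pair $(C_A,C_B)$ in dimension $D$, consider the loss

$$
\ell(w)=\|C_Aw\|^2+\|C_Bw\|^2+\mu^2\|w\|^2+b^2(\langle g,w\rangle-1)^2 .
$$

Bob holds the rows of $C_B$, and Alice holds all other rows. The singular values of the design lie in $[\mu,2]$, and $2/\mu\le10^8D^{5/2}$. The only nonzero label is $b$. Suppose that $\ell(\hat w)\le\min\ell+b^2/20$.

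If the pair is regular, then
$$
\sigma^2\|\hat w\|^2\le\ell(\hat w)\le\ell(0)+b^2/20=1.05\,b^2 .
$$
Hence $\langle g,\hat w\rangle<1/4$.

If the pair has a shared null direction $v$ and $g$ is aligned, then
$$
\min\ell\le\ell\!\left(\frac v{\langle g,v\rangle}\right)\le100D(\tau^2+\mu^2)\le\frac{b^2}8 .
$$
Hence $\ell(\hat w)<b^2/4$, which implies $\langle g,\hat w\rangle>1/2$. Alice can therefore tell the two cases apart.

Now place $m=\lfloor d/D\rfloor$ such instances on disjoint blocks of coordinates. Give each unused coordinate $w_i$ the loss $\mu^2w_i^2$. The bound on the condition number is unchanged, and $\|Y\|^2=mb^2$. A model of accuracy $D/(20d)$ has excess loss at most $b^2/20$ in total, and hence in every block. Alice thus answers each of the $m$ instances with error probability at most $0.45$, and Theorem 4.5 applies. ∎

For normalized data with polynomial condition number, Bob can send his contributions to $X^TX$ and $X^TY$ with $O(\log d)$ bits per entry. The case $D=d$ is therefore tight up to logarithmic factors. Taking $D=\Theta(\kappa^{2/5})$ shows that for $\kappa=O(d^{5/2})$, every protocol must pay a polynomial in the condition number per coordinate.

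## 6 Lower Bound for SVM

Alice holds a set $P$ of positive examples and Bob holds a set $Q$ of negative examples. All examples lie in the unit ball of $\mathbb R^d$. Define

$$
\omega(w)=\max_{x\in Q}\langle w,x\rangle-\min_{x\in P}\langle w,x\rangle .
$$

A hyperplane with unit normal $w$ can separate the classes exactly when $\omega(w)\le0$. The best such hyperplane has *margin* $-\omega(w)/2$.

### 6.1 Conditions for Separability

Given a pair $(C_A,C_B)$, set $h=\sigma g/(2\sqrt d)$ and

$$
P=\{(h\pm c)/2: c\text{ is a row of }C_A\},\qquad Q=\{\pm c/2:c\text{ is a row of }C_B\}.
$$

**Lemma 6.1.** *If the pair is regular, then $\omega(w)\ge\sigma/(4\sqrt d)$ for every unit vector $w$. If it has a shared null direction and $g$ is aligned, then $P$ and $Q$ are separable with margin at least $10^{-7}d^{-3}$.*

*Proof.* By construction,
$$
2\omega(w)=\|C_Aw\|_\infty+\|C_Bw\|_\infty-\langle h,w\rangle .
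$$
For a regular pair and a unit vector $w$, the first two terms sum to at least $\sigma/\sqrt d$, while $\langle h,w\rangle\le\sigma/(2\sqrt d)$. This proves the first claim.

For a shared null direction $v$, an aligned $g$ and large $d$,
$$
2\omega(v)\le2\tau-\frac\sigma{20d}\le-\frac\sigma{25d}.
$$
The margin is thus at least $\sigma/(100d)=10^{-7}d^{-3}$. ∎

### 6.2 Checking and Learning Separators

**Theorem 6.2.** *Let $\gamma=10^{-7}d^{-3}$. Each of the following tasks needs $\Omega(d^2/\log^5d)$ bits, even if each player has at most $2d$ examples.*

1. *Decide whether the data is separable with margin $\gamma$ or is not separable at all.*
2. *Given data that is separable with margin $\gamma$, output any separating hyperplane.*

*Proof.* The first claim follows from Lemma 6.1 and Theorem 4.5.

For the second, run the learner on $P$ and $Q$. If it returns no hyperplane, Alice reports that the pair is regular. Otherwise, let $\hat w$ be the unit normal of its output. Alice sends $\hat w$ rounded to $O(\log d)$ bits per coordinate. Bob returns his maximum at the rounded vector, also to $O(\log d)$ bits. Alice now knows $\omega(\hat w)$ to within $\sigma/(10\sqrt d)$.

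She reports a shared null direction exactly when her estimate is below $\sigma/(8\sqrt d)$. By Lemma 6.1, she is always correct on a regular pair. On a pair with a shared null direction, she is correct whenever $g$ is aligned and the learner succeeds. The extra $O(d\log d)$ bits are negligible in Theorem 4.5. ∎

The gaps in Lemma 6.1 are inverse polynomial. Hence the theorem also holds for examples with $O(\log d)$ bits per coordinate, after decreasing $\gamma$ by a constant factor.

## 7 Lower Bound for Convex Losses

Alice has $f_A$ and Bob has $f_B$. Both functions are convex and $1$-Lipschitz on the unit ball of $\mathbb R^d$. An *$\varepsilon$-minimizer* of $f=f_A+f_B$ is a point $\hat w$ of the ball with $f(\hat w)\le\min f+\varepsilon$.

The protocol of Tsitsiklis and Luo [21] runs the center-of-gravity method. It takes $O(d\log(1/\varepsilon))$ steps, and each step exchanges function values and subgradients with $O(\log(d/\varepsilon))$ bits per number. For $\varepsilon=1/\mathrm{poly}(d)$, its cost is $O(d^2\log^2d)$. Applied to $\omega$, it also matches Theorem 6.2 up to logarithmic factors.

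### 7.1 Learning an Approximate Minimizer

**Theorem 7.1.** *For $\varepsilon\le5\cdot10^{-8}d^{-5/2}$, finding an $\varepsilon$-minimizer needs $\Omega(d^2/\log^5d)$ bits. Consequently, for every fixed $c>5/2$, the communication complexity at accuracy $d^{-c}$ is $d^2$ up to logarithmic factors.*

*Proof.* It suffices to take $\varepsilon=\sigma/(200\sqrt d)$. Given a pair $(C_A,C_B)$, define

$$
f_A(w)=\tfrac12\|C_Aw\|-\tfrac\sigma4\langle g,w\rangle,\qquad f_B(w)=\tfrac12\|C_Bw\|.
$$

Both functions are convex and $1$-Lipschitz. Let $\hat w$ be an $\varepsilon$-minimizer of their sum.

If the pair is regular, then $f(w)\ge\sigma\|w\|/4$ for all $w$, and $f(0)=0$. Hence $\|\hat w\|\le4\varepsilon/\sigma$.

If the pair has a shared null direction $v$ and $g$ is aligned, then for large $d$,
$$
f(v)\le\tau-\frac\sigma{40\sqrt d}\le-4\varepsilon .
$$
Thus $-\sigma\|\hat w\|/4\le f(\hat w)\le-3\varepsilon$, and so $\|\hat w\|\ge12\varepsilon/\sigma$.

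Alice distinguishes the two cases from $\|\hat w\|$, and Theorem 4.5 applies. ∎

Tsitsiklis and Luo work on a cube with a different Lipschitz normalization. The proof above works unchanged on $[-1,1]^d$, and passing to their normalization changes $\varepsilon$ by a polynomial factor in $d$.

### 7.2 Streaming and Oracle Access

**Corollary 7.2.** *Consider a randomized streaming algorithm that makes $t$ passes and stores $S$ bits. If it solves either task of Theorem 6.2, or the task of Theorem 5.1 with $D=d$, then $tS=\Omega(d^2/\log^5d)$.*

*Proof.* Put Alice's examples before Bob's. The players simulate the algorithm by exchanging its memory at most $2t$ times. ∎

A *separation oracle* for a convex set $\mathcal K$ receives a point. It replies that the point is in $\mathcal K$, or returns a hyperplane that separates the point from $\mathcal K$. A *binary query* consists of a point and an arbitrary yes-or-no question about the reply.

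**Corollary 7.3.** *Suppose that a randomized algorithm finds a point of $\mathcal K$ for every convex subset $\mathcal K$ of the unit ball that contains a ball of radius $\sigma/(80\sqrt d)$, and for every separation oracle for $\mathcal K$. Then it needs $\Omega(d^2/\log^5d)$ binary queries.*

*Proof.* Let $\rho=\sigma/(40\sqrt d)$ and

$$
\mathcal K=\left\{w:\ \|w\|\le1,\ \ \langle g,w\rangle\ge\tfrac1{20\sqrt d},\ \ \|C_Aw\|\le\rho,\ \ \|C_Bw\|\le\rho\right\}.
$$

For a regular pair, a point of $\mathcal K$ would satisfy $2\rho\le\sigma\|w\|\le\sqrt2\,\rho$, so $\mathcal K$ is empty. For a shared null direction $v$ and an aligned $g$, the set $\mathcal K$ contains the ball of radius $\rho/2$ around $3v/4$.

The players run the algorithm with shared coins, up to its query bound. At each query, Alice announces whether one of the first three constraints is violated. If so, she chooses the oracle's reply and answers the question. Otherwise Bob does so using the last constraint. Each query costs two bits. Two more bits check whether the output lies in $\mathcal K$, and Theorem 4.5 applies. ∎

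## 8 Related Work

**Communication in Convex Optimization.** The problem of Section 7 is due to Tsitsiklis and Luo [21]. Arjevani and Shamir [1] prove round lower bounds for algorithms with a restricted form of update, and a quadratic bound for one-round protocols. Korhonen and Alistarh [14] prove bit lower bounds for many machines that are nearly linear in $d$. Our bounds place no restriction on the messages or the number of rounds.

**Exact Linear Algebra.** Singularity testing needs quadratic communication over the integers [8] and over finite fields [20]. Vempala, Wang and Woodruff [22] obtain quadratic bounds for linear systems, regression and linear programming without a bound on the condition number. Ghadiri et al. [11] sharpen the dependence on precision and on the number of machines. Our instances remain hard with polynomial conditioning and inverse-polynomial accuracy.

**Separability Over a Finite Domain.** Braverman, Kol, Moran and Saxena [5] study exact separability of subsets of a fixed $n$-point domain. Their bounds are expressed in terms of $n$, and ours in terms of the margin. We do not resolve the gap in their setting.

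**Memory and Query Bounds.** Dagan, Kur and Shamir [9] prove quadratic memory bounds for one-pass regression and separation. Corollary 7.2 allows many passes, with weaker polynomial parameters and a logarithmic loss. Braverman, Hazan, Simchowitz and Woodworth [4] show that regression needs about $d$ gradient queries. For arbitrary binary queries, Basu et al. [3] prove a bound of order $d^{8/7}$ up to logarithmic factors. Corollary 7.3 raises the exponent to $2$.

**Sources of the Techniques.** Lemma 4.1 is based on [16]. Block recurrences that separate growing from decaying modes are standard in spectral divide-and-conquer algorithms [2]. Solvers with random right-hand sides are used to test singularity in [20] and to estimate a smallest eigenvalue in [4]. Gap-Hamming, for which [19] gives a short proof, yields trace-estimation lower bounds in [15]. Our contribution is the boundary condition $Gz_0=0$, which turns the rigidity of a bulk eigenvalue into a singularity test with an inverse-polynomial gap.

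## 9 Conclusion

We proved that two-party convex optimization at accuracy $d^{-c}$, for any fixed $c>5/2$, needs $d^2$ bits up to logarithmic factors. The same holds for polynomially conditioned regression and for separation with inverse-polynomial margin. We have not determined the exact logarithmic factors, the best exponent of the condition number in Theorem 5.1, or whether $d^2\log(1/\varepsilon)$ bits are needed when $\varepsilon$ is exponentially small.
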